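# Learning discrete distributions: user-level privacy from co-occurrence counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every user holds $m$ samples, the cost of user-level differential privacy in learning a distribution over $k$ symbols can be reduced by a factor of $\sqrt m$. This gain is known to disappear if the estimator sees only the pooled symbol counts. We ask how much of it returns when the pooled statistic also records which $d$ items occur together within a user.

For $\ell_1$ error $\alpha$ under pure $\varepsilon$-privacy, we show that
$$\Theta\left(\frac{k}{m\alpha^2}+\frac{k}{\alpha\varepsilon\min(d,\sqrt m)}+\frac k\varepsilon\log\frac1\alpha\right)$$
users are necessary and sufficient. The gain is thus linear in $d$, although users who hold only $d$ samples gain just $\sqrt d$. Under approximate privacy the gain is larger: up to logarithmic factors, it is $\min(d^{3/2},d\sqrt k,\sqrt m)$. The two privacy notions have the same gain at $d=1$ and at $d=m$, and are polynomially separated in between. Our upper bounds hold for all $\varepsilon\le1$. Our lower bounds hold when $\varepsilon$ is below a threshold that depends only on $k$ and $d$, and we show that some threshold is necessary.

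## 1 Introduction

### 1.1 User-level privacy and aggregation

In federated systems, a server often receives a sum of user contributions and never sees the individual terms (Bonawitz et al., 2017). What the server publishes should in turn protect all the data of each user. We call two datasets *adjacent* if one is obtained from the other by replacing the data of a single user.

**Definition 1.** Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. An estimator is *$(\varepsilon,\delta)$-differentially private* (DP) if its output laws on adjacent datasets are $(\varepsilon,\delta)$-close. Privacy is *pure* if $\delta=0$ and *approximate* otherwise.

Liu et al. (2020) found that aggregation and privacy can conflict. Pooled symbol counts are a sufficient statistic for a discrete distribution, yet a private estimator restricted to them can need about $\sqrt m$ times more users than an unrestricted one. The reason is that pooling forgets which items came from the same user.

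The natural way to retain some of this information is to count pairs, triples, or $d$-tuples of items within users. Our goal is to determine what these counts are worth.

### 1.2 Learning from co-occurrence counts

Let $\Delta_k$ be the set of distributions on $[k]$, where $k\ge2$. Each of $s$ users draws $m$ independent items from an unknown $p\in\Delta_k$. The histogram of user $u$ is
$$x_u\in\mathcal X=\{x\in\mathbb Z_{\ge0}^k:|x|=m\},$$
where $|x|=\sum_ix_i$. We write $X=(x_1,\dots,x_s)$ and $\hat x_u=x_u/m$. For $a\in\mathbb Z^k_{\ge0}$, let $\binom xa=\prod_i\binom{x_i}{a_i}$.

**Definition 2.** For $1\le d\le m$, the *co-occurrence table of order $d$* is
$$T_d(X)=\Big(\sum_u\binom{x_u}{a}\Big)_{|a|=d}.$$
An estimator has *order $d$* if its output law depends on $X$ only through $T_d(X)$.

Entry $a$ counts the sets of $d$ items that belong to one user and have histogram $a$. Thus $T_1$ is the vector of pooled counts and $T_m$ is the unordered list of user histograms. Since $\sum_i(a_i+1)\binom x{a+e_i}=(m-|a|)\binom xa$ on $\mathcal X$, knowing $T_d(X)$ is equivalent to knowing $\sum_uP(x_u)$ for every polynomial $P$ of degree at most $d$.

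The user complexity $S^{(d)}_{m,\alpha,\varepsilon,\delta}$ is the least $s$ for which some $(\varepsilon,\delta)$-DP estimator $\hat p$ of order $d$ satisfies $\sup_p\mathbb E\|\hat p-p\|_1\le\alpha$. Randomly permuting the users, and the items of each user, preserves both privacy and risk. Hence $S^{(m)}$ is the unrestricted complexity.

Throughout, $0<\varepsilon\le1$ and $0<\alpha\le\alpha_0$, where $\alpha_0\le1/200$ is a small absolute constant. Implied constants are absolute unless they carry subscripts.

## 2 Previous results

Without privacy, $\Theta(k/(m\alpha^2))$ users are necessary and sufficient (Kamath et al., 2015; Han et al., 2015). For $m=1$, privacy adds $\Theta(k/(\alpha(\varepsilon+\delta)))$ users (Diakonikolas et al., 2015; Acharya et al., 2021).

Liu et al. (2020) introduced estimators restricted to a function of the data, together with a coupling method for analyzing them. They proved
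$$S^{(1)}_{m,\alpha,\varepsilon,\delta}=\Omega\Big(\frac k{m\alpha^2}+\frac k{\alpha(\varepsilon+\delta)}\Big),\qquad S^{(m)}_{m,\alpha,\varepsilon,0}=\Omega\Big(\frac k{m\alpha^2}+\frac k{\alpha\varepsilon\sqrt m}\Big),\tag{1}$$
where the first bound requires $\varepsilon+\delta$ to be below an absolute constant. They also gave an $(\varepsilon,\delta)$-DP algorithm that attains the second expression up to logarithms and an additive $\sqrt k/\varepsilon$.

The unrestricted problem has since been studied in depth. Levy et al. (2021) treated general mean estimation. Narayanan et al. (2022) removed the additive $\sqrt k/\varepsilon$ and extended the lower bound to approximate privacy. Ghazi et al. (2023) showed that
$$S^{(m)}_{m,\alpha,\varepsilon,0}=\tilde\Theta\Big(\frac k{m\alpha^2}+\frac k{\alpha\varepsilon\sqrt m}+\frac k\varepsilon\Big),$$
and Kamath et al. (2026) attained this rate in polynomial time. Their estimator examines second moments, but only after discarding individual users, so it is not an estimator of order two.

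To our knowledge, the orders $1<d<m$ have not been considered. A natural guess is that a table of order $d$ is worth $d$ items per user, which would give a gain of $\sqrt d$.

## 3 New results

We first show that under pure privacy the gain is the square of this guess.

**Theorem 1.** *For all $1\le d\le m$,*
$$S^{(d)}_{m,\alpha,\varepsilon,0}=O\left(\frac{k}{m\alpha^2}+\frac{k}{\alpha\varepsilon\min(d,\sqrt m)}+\frac k\varepsilon\log\frac1\alpha\right).$$
*There is an absolute constant $C$ such that the matching lower bound holds whenever $\varepsilon\le(2d)^{-Cd^2}k^{1-d}$. If $d\ge\sqrt m$, it holds for all $\varepsilon\le1$.*

Under approximate privacy the same table is worth more.

**Theorem 2.** *Let $G=\min(d^{3/2},\,d\sqrt k,\,\sqrt m)$. For all $1\le d\le m$ and $0<\delta\le\varepsilon$,*
$$S^{(d)}_{m,\alpha,\varepsilon,\delta}=O\left(\frac k{m\alpha^2}+\Big(\frac k{\alpha\varepsilon G}+\frac{\sqrt k}\varepsilon\Big)\log^4\frac k\alpha\,\sqrt{\log\frac{e\varepsilon}\delta}\right).$$
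*There is $\varepsilon_0(k,d)>0$ such that, if $\varepsilon\le\varepsilon_0(k,d)$ and $\delta\le\varepsilon/\sqrt k$, then*
$$S^{(d)}_{m,\alpha,\varepsilon,\delta}=\Omega\left(\frac k{m\alpha^2}+\frac k{\alpha\varepsilon G}\right).$$

The bounds of Theorem 2 agree up to the displayed logarithms when $\alpha\le\sqrt k/G$. For small $\alpha$ and $\varepsilon$, the two theorems give the following picture, where the second row ignores logarithmic factors.

| Privacy | Gain over pooled counts | Order needed for the full gain $\sqrt m$ |
|---|---|---|
| Pure | $\min(d,\sqrt m)$ | $\sqrt m$ |
| Approximate | $\min(d^{3/2},d\sqrt k,\sqrt m)$ | $\max(m^{1/3},\sqrt{m/k})$ |

For example, take $k=d$, $m=d^3$, $\alpha=\alpha_0/d$, $\delta=\varepsilon/k$, and $\varepsilon$ small. Pure privacy then needs $\tilde\Omega(\sqrt d)$ times as many users as approximate privacy.

The thresholds on $\varepsilon$ do not depend on $m$ or $\alpha$. At a fixed privacy level below the threshold, no number of samples per user can compensate for a table of low order.

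**Remark (a threshold is necessary).** If $s\le d$, the table gives the first $s$ power sums of the numbers $\langle\xi,x_u\rangle$, for any vector $\xi$. For generic $\xi$, these determine the unordered list of users, so the restriction is void. Take $d$ large, $m=d^4$ and $\alpha=d^{-2}$. Theorem 1 gives $S^{(m)}=O(k\log d/\varepsilon)$, which is at most $d$ once $\varepsilon$ exceeds a constant times $k\log d/d$. In that case $S^{(d)}=O(k\log d/\varepsilon)$, whereas $k/(\alpha\varepsilon d)=kd/\varepsilon$. So neither lower bound can hold with a threshold independent of $d$.

Section 4 presents the lower bounds and Section 5 the algorithms.

## 4 Lower bounds

The term $k/(m\alpha^2)$ is the non-private bound, so we consider only the other terms. Let $\mathcal Q$ be the set of polynomials of degree at most $d$ with $|Q|\le1$ on $\Delta_k$.

### 4.1 A coupling for tables

For $d=1$, Liu et al. (2020) move all the differing items into a few users. This rearrangement changes tables of higher order. We instead add a few users who cancel the difference between two tables exactly.

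**Definition 3.** For datasets $X,Y$ of equal size, $\rho(X,Y)$ is the least $t$ such that one can append $t$ users to $X$ and $t$ users to $Y$ and obtain the same table $T_d$.

**Lemma 1.** *Let the users of $X$ and $Y$ sample from distributions $(p_u)$ and $(q_u)$ respectively. Put*
$$\Lambda=\sup_{Q\in\mathcal Q}\sum_u\big(Q(p_u)-Q(q_u)\big),\qquad V=\sum_u\|p_u-q_u\|_1.$$
*There is a coupling with $\mathbb E\rho(X,Y)\le\Lambda+\sqrt{BV}+B$, where $B=(2d)^{O(d^2)}k^d$.*

The proof is in Appendix A.1. The main point is that $B$ does not depend on $m$, although the entries to be matched are integers of size up to $m^d$ per user.

We apply the lemma to the usual paired perturbations of the uniform distribution. Let $n=\lfloor k/2\rfloor$ and $\gamma=100\alpha\le1/2$. For $\theta\in[-1,1]^n$, define
$$p_\theta(2i-1)=\frac{1+\gamma\theta_i}{2n},\qquad p_\theta(2i)=\frac{1-\gamma\theta_i}{2n}.$$
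Then $\|p_\theta-p_{\theta'}\|_1=\gamma\|\theta-\theta'\|_1/n$ and $\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2\le\gamma\|\theta-\theta'\|_2/\sqrt{2n}$.

For $Q\in\mathcal Q$, the restriction of $Q(y_1^2,\dots,y_k^2)$ to a great circle of the unit sphere is a trigonometric polynomial of degree at most $2d$, bounded by one. By Bernstein's inequality its derivative is at most $2d$. A shortest arc is at most $\pi/2$ times its chord, so
$$|Q(p_\theta)-Q(p_{\theta'})|\le3d\gamma\,\|\theta-\theta'\|_2/\sqrt n.\tag{2}$$
This use of Bernstein's inequality parallels the polynomial method for approximate counting (Nayak and Wu, 1999).

### 4.2 Lower bound for pure privacy

We combine Lemma 1 with a packing argument (Hardt and Talwar, 2010; Acharya et al., 2021).

*Proof of the lower bound in Theorem 1.* An $\ell_1$ ball of radius $\zeta n$ in $\mathbb R^n$ has volume at most $(2e\zeta)^n$. Hence $[-1,1]^n$ contains at least $(e\zeta)^{-n}$ points at pairwise distance greater than $\zeta n$.

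Taking $\zeta=1/25$ gives $9^n$ values of $\theta$ for which the events $E_\theta=\{\|\hat p-p_\theta\|_1\le2\alpha\}$ are disjoint. An estimator with risk at most $\alpha$ has $\Pr_\theta(E_\theta)\ge1/2$. Let $t=\lceil16sd\gamma+8B\rceil$. We claim that
$$\Pr\nolimits_0(E_\theta)\ge e^{-2t\varepsilon}\big(\Pr\nolimits_\theta(E_\theta)-1/4\big).\tag{3}$$

If $t\ge s$, this is group privacy. Otherwise, couple the first $s-t$ users under $p_\theta$ and $p_0$. Lemma 1 and (2) give
$$\mathbb E\rho\le3sd\gamma+\sqrt{Bs\gamma}+B\le t/4.$$
So with probability at least $3/4$, we can make the two tables equal by replacing the last $t$ users of each dataset. Equal tables give equal output laws, and two applications of group privacy prove (3).

Summing (3) over the packing gives $e^{2t\varepsilon}\ge9^n/4\ge2^n$, so $t\ge n/(3\varepsilon)$. If $\varepsilon\le n/(54B)$, it follows that $16sd\gamma\ge n/(6\varepsilon)$. Hence $s=\Omega(k/(\alpha\varepsilon d))$.

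The term $k/(\alpha\varepsilon\sqrt m)$ follows from (1). For the last term, use the same family with $\gamma$ replaced by $1$ and $\zeta=4\alpha$. Group privacy over all $s$ users gives $e^{s\varepsilon}\ge(4e\alpha)^{-n}/2$, so $s=\Omega(k\log(1/\alpha)/\varepsilon)$. ∎

### 4.3 Lower bound for approximate privacy

Applying (2) to one coordinate at a time limits the gain to $d\sqrt k$. The limit $d^{3/2}$ comes from a different fact: a polynomial of degree $d$ can be evaluated at $p$, without bias, from batches of $O(d^3)$ samples.

**Lemma 2.** *There are positive integers $M_1,\dots,M_d$ and reals $c_1,\dots,c_d$, depending only on $d$, such that $\sum_l|c_l|\sqrt{M_l}=O(d^{3/2})$ and*
$$Q(p)=\sum_lc_l\,\mathbb EQ(\bar p_{M_l})$$
*for all $p\in\Delta_k$ and all $Q$ of degree at most $d$. Here $\bar p_M$ is the empirical distribution of $M$ samples from $p$.*

Polynomials in $1/M$ and the scale $d^3$ are familiar from the collision problem (Aaronson and Shi, 2004) and from small-range distributions (Zhandry, 2012). Our choice of nodes resembles the well-conditioned extrapolation of Low et al. (2019).

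We combine Lemma 2 with a standard fingerprinting inequality (Bun et al., 2014), in the score form of Cai et al. (2023).

**Lemma 3.** *Let $\delta\le\varepsilon/\sqrt n$. Let $\mathcal L_*$ and $\mathcal L_y$, for $y\in[k]^M$, be fixed laws on $[-1,1]^n$. Suppose that each $\mathcal L_y$ is $(\varepsilon,\delta)$-close to $\mathcal L_*$, and let $g(y)$ be its mean. Then at every $\theta$,*
$$\sum_{i=1}^n\Big|\frac\partial{\partial\theta_i}\mathbb E_{Y\sim p_\theta^M}\,g_i(Y)\Big|\le6\gamma\varepsilon\sqrt M.$$

To prove the lower bound in Theorem 2, we imitate a small change of $\theta$ by changing a few auxiliary users, each of whom samples from an empirical distribution $\bar p_{M_l}$. Lemmas 1 and 2 show that the two changes have nearly the same effect on the table. An auxiliary user depends on $\theta$ through only $M_l$ samples, so Lemma 3 applies with $M_l$ in place of $m$. Appendices A.2–A.4 give the proofs.

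## 5 Algorithms

Both algorithms replace the clipping of user contributions by a polynomial. For an integer $r\ge1$, let $F_r$ be the even polynomial of degree $2r-2$ given by the Fejér kernel,
$$F_r\big(2\sin(\varphi/2)\big)=\Big(\frac{\sin(r\varphi/2)}{r\sin(\varphi/2)}\Big)^2=\frac1{r^2}\sum_{j,l=1}^r\cos((j-l)\varphi).$$
Using $1-\cos j\varphi\le j^2(1-\cos\varphi)$, we obtain for $|t|\le2$
$$\max\big(0,\,1-r^2t^2/12\big)\le F_r(t)\le\min\big(1,\,4/(rt)^2\big).\tag{4}$$

### 5.1 Algorithm for pure privacy

Consider first the estimation of $p(S)$ for one set $S$, given a good guess $q(S)$. The polynomial $h(w)=\int_0^wF_r(t)\,dt$ has slope close to one for $|w|\le1/r$, and by (4) it is bounded by $4/r$ on $[-1,1]$. If $r\le\sqrt m$, a typical user has $\hat x_u(S)-q(S)$ in the range where $h$ is nearly linear. So applying $h$ keeps the signal and reduces the sensitivity by a factor of order $r$, at degree $2r-1$.

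One table contains these statistics for all $S$ and $q$ at once. We use them in the exponential mechanism (McSherry and Talwar, 2007), as Ghazi et al. (2023) do with clipped scores. Let
$$\psi(a,b)=\mathbb E\,h\big(\mathrm{Bin}(m,a)/m-b\big).$$

> **Algorithm 1: Pure$(T_d,\varepsilon,\alpha)$**
>
> 1. Set $r=\lfloor\min((d+1)/2,\sqrt m,1/\alpha)\rfloor$. Let $\mathcal N\subset\Delta_k$ be a maximal set with pairwise $\ell_1$ distances greater than $\alpha/16$.
> 2. For $q\in\mathcal N$ and $S\subseteq[k]$, compute from $T_d$
> $$\Gamma_S(q)=\frac1s\sum_uh\big(\hat x_u(S)-q(S)\big)-\psi\big(q(S),q(S)\big).$$
> 3. Let $\Gamma(q)=\max_S\Gamma_S(q)$. Return $q\in\mathcal N$ with probability proportional to $\exp(-\varepsilon rs\,\Gamma(q)/16)$.

Appendix B.1 shows that Algorithm 1 attains the upper bound in Theorem 1.

### 5.2 Algorithm for approximate privacy

With Gaussian noise, the relevant sensitivity is Euclidean. A radial polynomial of degree $d$ can suppress users at distance $1/d$ from a guess $q$. The next lemma uses the nonnegativity of histograms to reach distance about $1/(d\sqrt{\min(d,k)})$. Define
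$$\|z\|_{q,b}^2=\sum_i\frac{z_i^2}{1+bq_i}.$$

**Lemma 4.** *Let $q\in\Delta_k$ and $\beta\in(0,1/2)$. Let $r\ge b\ge100$ be integers and $\tau=1/(r\sqrt b)$. There is a polynomial $\kappa:\Delta_k\to[0,1]$ of degree at most $C_0r\log r\log(1/\beta)$, with $C_0$ absolute, such that*

- *$\kappa(x)\ge1-\beta$ if $\|x-q\|_{q,b}\le\tau$;*
- *$\kappa(x)\le\beta$ if $\|x-q\|_{q,b}>160\,\tau\sqrt{\log b}$.*

The proof, in Appendix B.2, splits heavy symbols (Diakonikolas and Kane, 2016) and hashes them into $b$ buckets (Acharya et al., 2020). It then takes square roots and places a narrow bump on the sphere. Summing the bump over all sign changes turns it back into a polynomial in $x$.

We use this filter in a sequence of shrinking balls, in the manner of Biswas et al. (2020). Put
$$\ell=\log(k/\alpha),\qquad\beta=(\alpha/k)^6,\qquad\mu=\varepsilon\big/\sqrt{8\log(e\varepsilon/\delta)}.$$
For $j\ge1$, let $r_j=100\cdot2^{j-1}$, $b_j=\min(r_j,100k)$ and $\tau_j=1/(r_j\sqrt{b_j})$. Set $b_0=0$ and $\tau_0=3\tau_1$. Let $J$ be the largest $j\ge1$ such that
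$$C_0r_j\log r_j\log\frac1\beta\le d-1,\qquad\tau_j\ge200\sqrt{\frac{\log(1/\beta)}m},\qquad r_j\le\frac k\alpha,\tag{5}$$
and let $J=0$ if there is none.

> **Algorithm 2: Approximate$(T_d,\varepsilon,\delta,\alpha)$**
>
> Start with $q$ uniform. For $j=0,\dots,J$:
>
> 1. If $j=0$, let $\kappa=1$. Otherwise take $\kappa$ from Lemma 4 with parameters $q,\beta,r_j,b_j$.
> 2. Draw independent $\xi_i\sim N(0,\sigma_j^2(1+b_jq_i))$, where $\sigma_j=1000\,\tau_j\sqrt{\ell(J+1)}/(s\mu)$.
> 3. Compute from $T_d$ the vector $v=q+\frac1s\sum_u\kappa(\hat x_u)(\hat x_u-q)+\xi$.
> 4. If $j<J$, replace $q$ by the projection of $v$ onto $\Delta_k$ in the norm $\|\cdot\|_{q,b_j}$. If $j=J$, return a point of $\Delta_k$ closest to $v$ in $\ell_1$.

Appendix B.3 shows that Algorithm 2 attains the upper bound in Theorem 2.

## 6 Conclusion

We determined what within-user co-occurrence counts are worth for learning a discrete distribution at high privacy. Before reaching $\sqrt m$, the gain grows as $d$ under pure privacy and as $d\sqrt{\min(d,k)}$, up to logarithms, under approximate privacy.

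Our thresholds on $\varepsilon$ are not optimized. The best thresholds, and the user complexity above them, remain open. We also make no claim of polynomial running time, and efficient estimators of order $d$ with these rates would be of interest.

## References

- S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *J. ACM*, 2004.
- J. Acharya, C. Canonne, and H. Tyagi. Inference under information constraints II: Communication constraints and shared randomness. *IEEE Trans. Inf. Theory*, 2020.
- J. Acharya, Z. Sun, and H. Zhang. Differentially private Assouad, Fano, and Le Cam. *ALT*, 2021.
- S. Biswas, Y. Dong, G. Kamath, and J. Ullman. CoinPress: Practical private mean and covariance estimation. *NeurIPS*, 2020.
- K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.
- M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
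- T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
- I. Diakonikolas, M. Hardt, and L. Schmidt. Differentially private learning of structured discrete distributions. *NeurIPS*, 2015.
- I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. User-level differential privacy with few examples per user. *NeurIPS*, 2023.
- Y. Han, J. Jiao, and T. Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Trans. Inf. Theory*, 2015.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- G. Kamath, M. Majid, A. Moitra, A. Mouzakis, and J. Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612, 2026.
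- S. Kamath, A. Orlitsky, D. Pichapati, and A. T. Suresh. On learning distributions from their samples. *COLT*, 2015.
- D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, and A. T. Suresh. Learning with user-level privacy. *NeurIPS*, 2021.
- Y. Liu, A. T. Suresh, F. Yu, S. Kumar, and M. Riley. Learning discrete distributions: user vs item-level privacy. *NeurIPS*, 2020. arXiv:2007.13660.
- G. H. Low, V. Kliuchnikov, and N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. Preprint, 2019.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- S. Narayanan, V. Mirrokni, and H. Esfandiari. Tight and robust private mean estimation with few users. *ICML*, 2022.
- A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
- E. M. Wright. An easier Waring's problem. *J. London Math. Soc.*, 1934.
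- M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.

## A Lower bounds

### A.1 Proof of Lemma 1

Identify a histogram with its first $k-1$ coordinates. Let $\mathcal A=\{a\in\mathbb Z_{\ge0}^{k-1}:|a|\le d\}$, so that $|\mathcal A|\le k^d$, and let $\phi(x)=\big(\binom xa\big)_{a\in\mathcal A}$. The sum $\sum_u\phi(x_u)$ determines $T_d(X)$.

Put $\|z\|_*=\sum_a|z_a|m^{-|a|}$. Vandermonde's identity gives $\|\phi(x)\|_*\le e$. By Pascal's rule, changing one item moves $\phi(x)$ by at most $2e/m$ in this norm.

We first solve the integer matching problem by finite differences, as in the "easier" Waring problem (Wright, 1934).

**Lemma 5.** *Every $z\in\mathbb Z^{\mathcal A}$ equals $\sum_{x\in\mathcal X}n_x\phi(x)$ for integers $n_x$ with $\sum_x|n_x|\le C_d(\|z\|_*+k^d)$, where $C_d=(2d)^{O(d^2)}$.*

*Proof.* Let $H=\lfloor m/d\rfloor\ge m/(2d)$. For $a=e_{i_1}+\dots+e_{i_j}\in\mathcal A$ and $h_1,\dots,h_j\in\{0,\dots,H\}$, consider
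$$\sum_{I\subseteq[j]}(-1)^{j-|I|}\,\phi\Big(\sum_{l\in I}h_le_{i_l}\Big).$$
All $2^j$ arguments are valid histograms. Since this is a $j$-fold difference, its coordinate $a$ equals $h_1\cdots h_j$, and every other coordinate $a'$ with $|a'|\le j$ vanishes.

The integer $|z_a|$ is a sum of at most $|z_a|/H^j+j$ such products: use copies of $H^j$, and write the remainder in base $H$. Hence we can clear all coordinates of degree $j$, without affecting lower degrees, using at most
$$2^j\sum_{|a|=j}\big(|z_a|/H^j+j\big)\le(4d)^d(\|z\|_*+k^d)$$
terms $\pm\phi(x)$. Passing to the residual multiplies $\|z\|_*+k^d$ by at most $1+e(4d)^d$. Doing this for $j=0,1,\dots,d$ proves the lemma. ∎

We now prove Lemma 1. Couple corresponding items of $X$ and $Y$ maximally, independently across items. Let $Z=\sum_u(\phi(x_u)-\phi(y_u))$ and $v=\mathbb EZ$.

Suppose that $|\langle\lambda,\phi(x)\rangle|\le1$ on $\mathcal X$. Since $\mathbb E_p\binom xa$ is a multiple of $p^a$, the function $p\mapsto\mathbb E_p\langle\lambda,\phi(x)\rangle$ lies in $\mathcal Q$. Hence $\langle\lambda,v\rangle\le\Lambda$. By linear programming duality, $v=\sum_xw_x\phi(x)$ for reals $w_x$ with $\sum_x|w_x|\le\Lambda$. Taking a basic solution, we may assume that at most $k^d$ of them are nonzero.

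Round each $w_x$ toward zero and call the resulting vector $v'$. Then $\|v-v'\|_*\le ek^d$. Applying Lemma 5 to $Z-v'$ gives $Z=\sum_xn_x\phi(x)$ with integers $n_x$ such that
$$\sum_x|n_x|\le\Lambda+C_d\big(\|Z-v\|_*+4k^d\big).$$
The coordinate $a=0$ shows that $\sum_xn_x=0$. Appending the negative part of $(n_x)$ to $X$ and the positive part to $Y$ makes the tables equal. So the right side bounds $\rho(X,Y)$.

Finally, let $f_u\le1$ be the fraction of the items of user $u$ on which the coupling differs. Then $\|\phi(x_u)-\phi(y_u)\|_*\le2ef_u$ and $\mathbb Ef_u^2\le\|p_u-q_u\|_1/2$. By Cauchy–Schwarz and independence,
$$\mathbb E\|Z-v\|_*\le\Big(k^d\sum_u\mathbb E\|\phi(x_u)-\phi(y_u)\|_*^2\Big)^{1/2}\le\sqrt{2e^2k^dV}.$$
The lemma follows with $B=2e^2C_d^2k^d$. ∎

### A.2 Proof of Lemma 2

Expand a monomial of degree $j\ge1$ in $\bar p_M$ as a sum over $j$-tuples of sample indices, and group the tuples by their pattern of equalities. A pattern with $v$ distinct indices has weight $M(M-1)\cdots(M-v+1)/M^j$. It follows that $\mathbb EQ(\bar p_M)$ is a polynomial in $1/M$ of degree less than $d$, whose value at zero is $Q(p)$. By Lagrange interpolation, the identity holds for any distinct $M_1,\dots,M_d$ with
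$$c_l=\prod_{j\ne l}\frac{M_l}{M_l-M_j}.$$

Let $o_l=2l-1$, $t_l=32d^3/o_l^2$ and $M_l=\lceil t_l\rceil$. Then $t_l\ge8d$, and $|t_l-t_j|\ge8d^2|j-l|/l^2\ge8$ for $j\ne l$. In particular the $M_l$ are distinct. Since $\log(ex)/x^2$ decreases for $x\ge1$,
$$\sum_{j\ne l}\frac1{|t_l-t_j|}\le\frac{l^2\log(ed)}{4d^2}\le\frac{\log(el)}4.$$
Using $|M_l-M_j|\ge|t_l-t_j|-1$ and $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$, we get
$$|c_l|\le e^{1/8}\sqrt{el}\prod_{j\le d,\,j\ne l}\big|1-o_l^2/o_j^2\big|^{-1}.$$

Extending the product to all $j\ne l$ only increases it. Differentiating $\cos(\pi z/2)=\prod_{j\ge1}(1-z^2/o_j^2)$ at $z=o_l$ shows that the extended product equals $4/(\pi o_l)$. Hence $|c_l|=O(l^{-1/2})$. Since $\sqrt{M_l}=O(d^{3/2}/l)$ and $\sum_ll^{-3/2}<\infty$, the lemma follows. ∎

### A.3 Proof of Lemma 3

Let $\sigma(y)=\nabla_\theta\log p_\theta^M(y)$. The score of one item has mean zero and at most one nonzero coordinate. So the coordinates of $\sigma(Y)$ are centered and uncorrelated, with
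$$\mathbb E\sigma_i^2=\frac{M\gamma^2}{n(1-\gamma^2\theta_i^2)}\le\frac{2M\gamma^2}n.$$

The $i$th derivative in the lemma equals $\mathbb E[\sigma_i(Y)g_i(Y)]$. Let $b_i$ be its sign, and put $\varphi_y(w)=\sum_ib_i\sigma_i(y)w_i$. As $\sigma$ is centered, the sum in the lemma equals
$$\mathbb E_Y\big[\mathbb E_{\mathcal L_Y}\varphi_Y-\mathbb E_{\mathcal L_*}\varphi_Y\big].$$
Applying $(\varepsilon,\delta)$-closeness to the positive and negative parts of $\varphi_y$ gives
$$\mathbb E_{\mathcal L_y}\varphi_y-\mathbb E_{\mathcal L_*}\varphi_y\le2\varepsilon\,\mathbb E_{\mathcal L_*}|\varphi_y|+2\delta\|\sigma(y)\|_1.$$
For each fixed $w\in[-1,1]^n$ we have $\mathbb E|\varphi_Y(w)|\le\gamma\sqrt{2M}$. Also $\mathbb E\|\sigma(Y)\|_1\le\gamma\sqrt{2Mn}$. The total is at most $4\sqrt2\,\gamma\varepsilon\sqrt M$. ∎

### A.4 Proof of the lower bound in Theorem 2

We first record that an accurate estimator must respond to small changes of $\theta$.

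**Lemma 6.** *Let $f:[-1,1]^n\to\mathbb R^n$ satisfy $\|f(\theta)-\theta\|_1\le n/10$ for all $\theta$. Let $N\ge1$ be an integer and $\eta=2/N$. Then for some $\theta$,*
$$\sum_{i:\,\theta_i+\eta\le1}|f_i(\theta+\eta e_i)-f_i(\theta)|\ge\frac n{5N}.$$

*Proof.* Let $\theta$ be uniform on $\{-1,-1+\eta,\dots,1\}^n$, and obtain $\theta^{(i)}$ by resampling coordinate $i$. Since $\mathbb E|\theta_i-\theta^{(i)}_i|\ge2/3$,
$$\sum_i\mathbb E|f_i(\theta)-f_i(\theta^{(i)})|\ge\frac{2n}3-\frac n5>\frac{2n}5.$$
Bound each difference by the total variation of $f_i$ along its grid line. The left side is then at most $N+1\le2N$ times the expectation of the sum in the lemma. ∎

Let $\hat p$ be an $(\varepsilon,\delta)$-DP estimator of order $d$ with risk at most $\alpha$. Define $\hat\theta_i$ by clipping $n(\hat p_{2i-1}-\hat p_{2i})/\gamma$ to $[-1,1]$. Then $\mathbb E_\theta\|\hat\theta-\theta\|_1\le n/100$.

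Replacing one user changes the output law by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. So it changes each $\mathbb E\hat\theta_i$ by at most $4\varepsilon$. Comparing $\theta=\pm(1,\dots,1)$ gives $s\ge1/(3\varepsilon)$.

**The bound with $\sqrt m$.** Apply Lemma 6 to the polynomial map $\theta\mapsto\mathbb E_\theta\hat\theta$ and let $N\to\infty$. This gives a point $\theta$ with $\sum_i|\partial_i\mathbb E_\theta\hat\theta_i|\ge n/10$. By the product rule, each derivative is a sum of $s$ terms, in which one user's distribution varies and the others stay fixed. Lemma 3 with $M=m$ applies to each user. Hence $n/10\le6s\gamma\varepsilon\sqrt m$, and $s=\Omega(k/(\alpha\varepsilon\sqrt m))$.

It remains to prove $s=\Omega(k/(\alpha\varepsilon G'))$ for $G'=d\sqrt{\min(d,k)}$. We choose an integer $t$ that is large in terms of $k$ and $d$, and then choose $\varepsilon_0$ small in terms of $k$, $d$ and $t$.

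**Auxiliary users.** Let $\mathcal Y\subset\Delta_k$ be the finite set of possible values of $\bar p_{M_1},\dots,\bar p_{M_d}$. It depends only on $k$ and $d$. Put $L=\lfloor1/(100\varepsilon)\rfloor$ and $s_0=s-2L\ge1/(4\varepsilon)$. We may assume that $L\ge4t^2|\mathcal Y|$ and $s_0\ge t^2$.

For $w\in\mathbb Z_{\ge0}^{\mathcal Y}$ with $|w|\le L$, the *population* $(\theta,w)$ consists of

- $s_0$ users who sample from $p_\theta$;
- $L$ auxiliary users, of whom $w_y$ sample from $y$ for each $y\in\mathcal Y$, and the rest from $p_0$;
- $L$ reserve users with fixed data.

The order of the users does not affect the table. Let $g(\theta,w)$ be the mean of $\hat\theta$ on this population. Then $\|g(\theta,w)-\theta\|_1\le n/100+8\varepsilon Ln\le n/10$.

Given two populations, apply Lemma 1 to their non-reserve users. When $\rho\le L$, replacing $\rho$ reserve users on each side makes the tables equal. Therefore
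$$|g_i(\theta,w)-g_i(\theta',w')|\le8\varepsilon\,\mathbb E\rho+2\Pr(\rho>L)=O(\varepsilon)\big(\Lambda+\sqrt{BV}+B\big).\tag{6}$$

Let $W$ be uniform on $\{t^2+1,\dots,2t^2\}^{\mathcal Y}$, and put $f(\theta)=\mathbb Eg(\theta,W)$. Let $N=\lceil s_0\gamma/t\rceil$ and $\eta=2/N$, so that $s_0\gamma\eta\le2t$. Fix $\theta$, and write $D_i=f_i(\theta+\eta e_i)-f_i(\theta)$ for those $i$ with $\theta_i+\eta\le1$. We bound $\sum_i|D_i|$ in two ways.

**The bound with $d\sqrt k$.** Compare $(\theta+\eta e_i,w)$ with $(\theta,w)$. By (2), $\Lambda\le6td/\sqrt n$, and $V\le2t$. So (6) gives
$$\sum_i|D_i|=O(\varepsilon td\sqrt k)+O_{k,d}(\varepsilon\sqrt t).\tag{7}$$

**The bound with $d^{3/2}$.** For $y\in\mathcal Y$, let
$$\nu_i(y)=\sum_lc_l\frac\partial{\partial\theta_i}\Pr\nolimits_\theta(\bar p_{M_l}=y).$$
Then $\sum_y\nu_i(y)=0$ and $\|\nu_i\|_1=O_{k,d}(\gamma)$. By Lemma 2, $\sum_y\nu_i(y)Q(y)=\partial_iQ(p_\theta)$ for every $Q\in\mathcal Q$.

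Round $s_0\eta\nu_i$ coordinatewise to an integer vector $z$. We have $\|z\|_1=O_{k,d}(t)$, which is at most $t^2$ for large $t$. Compare $(\theta+\eta e_i,W)$ with $(\theta,W+z)$, ordering the auxiliary users so that at most $\|z\|_1$ of their distributions differ. Then $V=O_{k,d}(t)$.

The set $\mathcal Q$ is bounded in a finite-dimensional space of functions on $\Delta_k$, so its second derivatives along $\Delta_k$ are $O_{k,d}(1)$. Taylor's formula gives
$$\Lambda=\sup_{Q\in\mathcal Q}\Big[s_0\big(Q(p_{\theta+\eta e_i})-Q(p_\theta)\big)-\sum_yz_y\big(Q(y)-Q(p_0)\big)\Big]=O_{k,d}(s_0\gamma^2\eta^2+1).$$
This is $O_{k,d}(1)$, because $s_0\gamma^2\eta^2\le4t^2/s_0\le4$. By (6),
$$D_i=\mathbb E\big[g_i(\theta,W+z)-g_i(\theta,W)\big]+O_{k,d}(\varepsilon\sqrt t).$$

We now linearize in $z$. Let $\bar g(y)=\mathbb E[g(\theta,W+e_y)-g(\theta,W)]$, and move from $W$ to $W+z$ in $\|z\|_1$ unit steps. Each step contributes
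$$\pm\big(g_i(\theta,W+z'+e_y)-g_i(\theta,W+z')\big)$$
for some $y$ and some $z'$ with $\|z'\|_1\le\|z\|_1$. This difference is at most $4\varepsilon$ in absolute value, and the laws of $W+z'$ and $W$ are within $\|z\|_1/t^2$ in total variation. So replacing the expectation of every step by $\pm\bar g_i(y)$ costs $O(\varepsilon\|z\|_1^2/t^2)=O_{k,d}(\varepsilon)$ in total. Undoing the rounding costs at most $4\varepsilon|\mathcal Y|$. Hence
$$D_i=s_0\eta\sum_y\nu_i(y)\bar g_i(y)+O_{k,d}(\varepsilon\sqrt t).$$

The populations $(\theta,W+e_y)$ and $(\theta,W)$ differ in one user, so their output laws are $(\varepsilon,\delta)$-close. Hold these laws fixed, and assign to each sequence of $M_l$ samples the law indexed by its empirical distribution $y$. Lemmas 3 and 2 then give
$$\sum_i|D_i|\le6s_0\eta\gamma\varepsilon\sum_l|c_l|\sqrt{M_l}+O_{k,d}(\varepsilon\sqrt t)=O(\varepsilon td^{3/2})+O_{k,d}(\varepsilon\sqrt t).\tag{8}$$

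**Combining the bounds.** For $t$ large in terms of $k$ and $d$, (7) and (8) give $\sum_i|D_i|=O(\varepsilon tG')$ at every $\theta$, with an absolute constant. By Lemma 6,
$$n=O(N\varepsilon tG')=O(s\gamma\varepsilon G')+O(t\varepsilon G').$$
For small $\varepsilon_0$, the last term is at most $n/2$. Thus $s=\Omega(k/(\alpha\varepsilon G'))$. ∎

## B Analysis of the algorithms

### B.1 Proof of the upper bound in Theorem 1

**Order and privacy.** The degree of $h$ is $2r-1\le d$, so the algorithm has order $d$. Since $|h|\le4/r$ on $[-1,1]$, the score has sensitivity at most $8/(rs)$. The exponential mechanism is therefore $(\varepsilon,0)$-DP.

**Expected scores.** Let $Y\sim\mathrm{Bin}(m-1,a)$, and let $U$ be uniform on $[0,1]$ and independent of $Y$. Differentiating the binomial law gives
$$\partial_a\psi(a,b)=\mathbb EF_r\big((Y+U)/m-b\big)\in[0,1].$$
We have $\mathbb E((Y+U)/m-a)^2\le1/m\le1/r^2$. If $|a-b|\le1/r$, the argument of $F_r$ therefore has second moment at most $4/r^2$, and (4) gives $\partial_a\psi\ge1/2$. Consequently,
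$$|\psi(a,b)-\psi(b,b)|\le|a-b|,\qquad\psi(a,b)-\psi(b,b)\ge\tfrac12\min(a-b,1/r)\quad\text{for }a\ge b.\tag{9}$$

**Utility.** Choose $q^*\in\mathcal N$ with $\|q^*-p\|_1\le\alpha/16$. For $q\in\mathcal N$ with $\|q-p\|_1\ge\alpha/2$, put
$$\omega=\min(\|q-p\|_1/2,\,1/r)\ge\alpha/4.$$
By (9), $\mathbb E\Gamma_S(q^*)\le\omega/8$ for every $S$, while $\mathbb E\Gamma_S(q)\ge\omega/2$ for $S=\{i:p_i>q_i\}$.

Each of the $sm$ items changes any $\Gamma_S$ by at most $1/(sm)$. By McDiarmid's inequality and a union bound, $\Gamma(q^*)\le\omega/4$ and $\Gamma(q)\ge3\omega/8$, except with probability $2^{k+1}e^{-sm\omega^2/32}$. Hence
$$\Pr(\hat p=q)\le2^{k+1}e^{-sm\omega^2/32}+e^{-\varepsilon rs\omega/128}.$$

Suppose that
$$s\ge C\Big(\frac k{m\alpha^2}+\frac k{\alpha\varepsilon r}+\frac k\varepsilon\log\frac1\alpha\Big).$$
By the choice of $r$, this has the order stated in Theorem 1. For $1\le j\le4/\alpha$, consider the points $q\in\mathcal N$ with $j\alpha/2\le\|q-p\|_1<(j+1)\alpha/2$. By a volume comparison, there are at most $(1+16(j+1))^k\le(j+1)^{6k}$ of them.

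For each such point, either $\omega\ge j\alpha/4$ or $\omega=1/r$. In the first case, both $sm\omega^2$ and $\varepsilon rs\omega$ are at least $Ckj/16$. In the second case, both are at least $\varepsilon s\ge Ck\log(1/\alpha)$, because $r^2\le m$. So in either case both are at least $Ck\log(j+1)/16$. For large $C$,
$$\mathbb E\|\hat p-p\|_1\le\frac\alpha2+\frac\alpha2\sum_{j\ge1}2^{k+2}(j+1)^{1+6k-Ck/2048}\le\alpha.\qquad∎$$

### B.2 Proof of Lemma 4

**Hashing.** Split symbol $i$ into $\lambda_i=1+\lfloor bq_i\rfloor$ equal pieces, and send each piece to an independent uniform bucket in $[b]$. This defines a random linear map $\Pi$ that takes $\Delta_k$ into $\Delta_b$.

Fix $x\in\Delta_k$. Let $z=x-q$ and $v^2=\sum_iz_i^2/\lambda_i$, so that $\|z\|_{q,b}^2\le v^2\le2\|z\|_{q,b}^2$. The entries of $z$ sum to zero, and the events that two pieces share a bucket are pairwise independent. Hence
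$$\mathbb E\|\Pi z\|_2^2=(1-1/b)v^2,\qquad\operatorname{Var}\|\Pi z\|_2^2\le2v^4/b.$$
Each $b(\Pi q)_j$ is a sum of independent $[0,1]$ variables and has mean one. So it exceeds $3\log b$ with probability at most $e^{e-1}b^{-3}$. By Chebyshev's inequality and a union bound, with probability at least $0.95$,
$$\tfrac12\|z\|_{q,b}\le\|\Pi z\|_2\le2\|z\|_{q,b},\qquad\max_j(\Pi q)_j\le\frac{3\log b}b.\tag{10}$$

**The polynomial.** Define the unit vector $y(x)\in\mathbb R^b$ by $y_j(x)=\sqrt{((\Pi x)_j+1/b)/2}$. Its coordinates are at least $1/\sqrt{2b}$. Let $R=\lceil2b\log(20b)\rceil$ and $P(t)=(1-t^2/4)^RF_r(t)$, so that $0\le P\le1$ on $[0,2]$. Put
$$K_\Pi(x)=\sum_{\sigma\in\{\pm1\}^b}P\big(\|\sigma\circ y(x)-y(q)\|_2\big),$$
where $\circ$ is the coordinatewise product.

The polynomial $P$ is even, and the squared argument equals $2-2\sum_j\sigma_jy_j(x)y_j(q)$. So $K_\Pi$ is a polynomial in $y(x)$ of degree at most $R+r$, and it is even in each coordinate. Since $y_j(x)^2$ is affine in $x$, $K_\Pi$ is a polynomial in $x$ of degree $O(r\log r)$.

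If $\sigma$ has $i$ negative entries, the squared argument is at least $2i/b$, and the term is at most $(20b)^{-i}$. The terms with $i\ge1$ therefore sum to at most $e^{1/20}-1<0.06$. With $t=\|y(x)-y(q)\|_2$, we obtain
$$P(t)\le K_\Pi(x)\le P(t)+0.06.$$
Let $K=\mathbb E_\Pi K_\Pi$, which takes values in $[0,1.06]$. Below we use the identity
$$(\Pi z)_j=2\big(y_j(x)-y_j(q)\big)\big(y_j(x)+y_j(q)\big).\tag{11}$$

**Near points.** Suppose that $\|z\|_{q,b}\le\tau$ and that (10) holds. By (11), $t^2\le b\|\Pi z\|_2^2/8\le1/(2r^2)$. By (4),
$$P(t)\ge1-\frac R{8r^2}-\frac1{24}\ge0.93.$$
Hence $K(x)\ge0.88$.

**Far points.** Suppose that (10) holds and that $t\le10/r$, which is at most $1/\sqrt b$. Then $y_j(x)+y_j(q)\le4\sqrt{(\log b)/b}$ for every $j$. By (11),
$$\|z\|_{q,b}\le2\|\Pi z\|_2\le160\,\tau\sqrt{\log b}.$$
So if $\|z\|_{q,b}$ exceeds this value, (10) forces $t>10/r$, and (4) gives $P(t)\le0.04$. Hence $K(x)\le0.05+0.04+0.06=0.15$.

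**Amplification.** Let $\kappa(x)=\Pr\big(\mathrm{Bin}(L,K(x)/1.06)>L/2\big)$, which is a polynomial of degree at most $L$ in $K(x)$. By Hoeffding's inequality, some $L=O(\log(1/\beta))$ gives both required bounds. ∎

### B.3 Proof of the upper bound in Theorem 2

**Parameters.** We have $J=O(\ell)$ and $\tau_j\le3\tau_{j+1}$. The index $J+1$ violates one of the conditions in (5).

- If it violates the third, then $\tau_{J+1}\le\alpha/k$.
- If it violates the second, then $\tau_{J+1}=O(\sqrt{\ell/m})$.
- Otherwise $r_{J+1}=\Omega(d/\ell^2)$, so $\tau_{J+1}=O\big(\ell^3/(d\sqrt{\min(d,k)})\big)$.

In all cases,
$$\tau_J=O(\ell^3/G+\alpha/k).\tag{12}$$

**Order and privacy.** By (5), the summands in step 3 are polynomials of degree at most $d$ in $x_u$. In every round, and for every $x\in\Delta_k$,
$$\|\kappa(x)(x-q)\|_{q,b_j}\le500\,\tau_j\sqrt\ell.$$
For $j=0$ this holds because $500\tau_0\ge\sqrt2$. For $j\ge1$ it follows from Lemma 4, since $\log b_j\le\ell$ and $\beta\le\tau_j$.

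After rescaling coordinates, each round is thus a Gaussian mechanism whose ratio of sensitivity to noise is at most $\mu/\sqrt{J+1}$. Under adaptive composition these ratios add in squares (Dong et al., 2022). So the algorithm satisfies every $(\varepsilon,\delta)$ inequality that holds between $N(0,1)$ and $N(\mu,1)$. With $Z$ standard normal and $\mu^2\le\varepsilon$, the required additive term is
$$\mathbb E\big(1-e^{\varepsilon-\mu^2/2-\mu Z}\big)_+\le\mu\,\mathbb E\Big(Z-\frac\varepsilon{2\mu}\Big)_+\le\mu e^{-\varepsilon^2/(8\mu^2)}\le\delta.$$

**Utility.** For a large constant $C$, assume that
$$s\ge C\Big(\frac k{m\alpha^2}+\frac{\ell^4}\mu\Big(\frac k{\alpha G}+\sqrt k\Big)\Big).$$
Let $\bar x=\frac1s\sum_u\hat x_u$. In each round,
$$v-p=(\bar x-p)-\zeta+\xi,\qquad\zeta=\frac1s\sum_u\big(1-\kappa(\hat x_u)\big)(\hat x_u-q).$$
We claim that $\mathbb E\|\zeta\|_1\le8\sqrt\beta$ in the last round. In round zero $\zeta=0$, so assume $J\ge1$. Let $E$ be the event that

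1. $\|\bar x-p\|_2\le\tau_J/100$;
2. at most $s\sqrt\beta$ users have $\|\hat x_u-p\|_2>\tau_J/100$;
3. $\|\xi\|_{q,b_j}\le\tau_j/100$ in every round $j$.

Since $\mathbb E\|\bar p_M-p\|_2\le1/\sqrt M$, McDiarmid's inequality gives $\|\bar p_M-p\|_2\le2\sqrt{\log(1/\beta)/M}$ with probability at least $1-\beta$. By (5) and Markov's inequality, the first two conditions fail with probability at most $\beta+\sqrt\beta$.

The variable $\|\xi\|_{q,b_j}/\sigma_j$ is the norm of a standard Gaussian vector. It is at most $\sqrt k+\sqrt{2\log(1/\beta)}$ with probability at least $1-\beta$. By our choice of $s$, the third condition fails with probability at most $(J+1)\beta$. Thus $\Pr(E^c)\le2\sqrt\beta$.

On $E$, we show by induction that $\|q-p\|_{p,b_j}\le\tau_j/4$ at the start of every round $j\ge1$. Suppose this holds in round $j$. Since $b_j\tau_j\le1$, we get $b_j|q_i-p_i|\le(1+b_jp_i)/4$ for all $i$. So the norms $\|\cdot\|_{p,b_j}$ and $\|\cdot\|_{q,b_j}$ agree within a factor of two.

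Consequently, all but $s\sqrt\beta$ users have $\|\hat x_u-q\|_{q,b_j}\le\tau_j$, and hence $\kappa(\hat x_u)\ge1-\beta$. Using $\tau_J\ge(\alpha/k)^{3/2}$, we obtain
$$\|\zeta\|_1\le4\sqrt\beta\le\tau_J/100.$$
In round zero, both this bound and the comparison of norms hold trivially. In either case $\|v-p\|_{q,b_j}\le3\tau_j/100$. Projection does not increase this distance, so the next iterate $q'$ satisfies
$$\|q'-p\|_{p,b_{j+1}}\le\|q'-p\|_{p,b_j}\le6\tau_j/100\le\tau_{j+1}/4.$$
This starts and completes the induction. Since $\|\zeta\|_1\le2$ always, the claim follows.

In the last round, Cauchy–Schwarz gives $\mathbb E\|\xi\|_1\le\sigma_J\sqrt{k(k+b_J)}\le11k\sigma_J$. The final projection at most doubles the $\ell_1$ error, so
$$\mathbb E\|\hat p-p\|_1\le2\sqrt{\frac k{sm}}+16\sqrt\beta+O\Big(\frac{k\ell\,\tau_J}{s\mu}\Big).$$
By (12) and the choice of $s$, this is at most $\alpha$. ∎
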